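# One Bit Is Enough: Strong Regret and Violation in Constrained MDPs via Pass/Fail Verdicts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic *constrained MDPs* (CMDPs) in which costs are never observed. After each episode, the learner is told only whether its policy was feasible. Stradi et al. (2024a) showed that such binary decisions make good dual variables, but their primal algorithm still needs cost samples. We show that the decisions alone suffice, given one strictly feasible policy.

With exact verdicts, we attain *strong* regret $\widetilde{\mathcal O}(L|X|\sqrt{|A|T})$, up to lower-order terms, with a number of infeasible episodes that does not grow with $T$. The leading term is free of the feasibility margin $\rho$. With cost samples instead of verdicts, keeping even half of the episodes feasible forces regret $\Omega(\min\{T,\sqrt T/\rho\})$. Our proof shows that a tiny piece of a constraint's boundary determines the rest, even though transitions are unknown.

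For verdicts with statistical errors, we give a polynomial-time algorithm with $\widetilde{\mathcal O}(\sqrt T/\rho)$ *strong* regret and $\widetilde{\mathcal O}(\sqrt T)$ *strong* violation, for any number of constraints. In that case the factor $1/\rho$ is necessary.

## 1 Introduction

In a *constrained Markov decision process* (CMDP) (Altman, 1999), an agent maximizes its expected reward while keeping $m$ expected costs below given thresholds. When the CMDP is learned over $T$ episodes, the *strong* regret adds up the reward shortfalls of the policies played, and the *strong* violation adds up their excess costs. Under these metrics, a good episode cannot pay for a bad one.

Efroni et al. (2020) bounded both metrics by $\widetilde{\mathcal O}(\sqrt T)$ through linear programming. Müller et al. (2024) reached $\widetilde{\mathcal O}(T^{0.93})$ with a primal-dual method, and Stradi et al. (2024a) improved this to $\widetilde{\mathcal O}(\sqrt T)$ with their `CPD-PO` algorithm.

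The dual player of `CPD-PO` acts as a judge. It inspects the current policy and sets each multiplier to one of two values, meaning "pass" or "fail". However, the primal player receives much more than this, since its losses contain estimates of every cost function. A safety office or a certification body may be willing to approve or reject policies without disclosing its cost model. This leads to our question:

> *Can a learner attain $\widetilde{\mathcal O}(\sqrt T)$ **strong** regret and **strong** violation if its only feedback on the constraints is **one pass/fail bit** per episode?*

It can, even if the bit does not say which constraint failed. We assume that the learner knows a policy satisfying the constraints with margin $\rho>0$, and we prove three results.

- **Exact verdicts (Theorem 1).** The regret is $\widetilde{\mathcal O}(L|X|\sqrt{|A|T})$ plus lower-order terms, and the number of infeasible episodes is bounded independently of $T$. No learner that sees cost samples instead of verdicts can match this.
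- **Inexact verdicts (Theorem 2).** A polynomial-time algorithm attains $\widetilde{\mathcal O}(\sqrt T)$ bounds when the judge may err arbitrarily within a confidence interval. In particular, the multipliers of `CPD-PO` are sufficient feedback.
- **Lower bounds (Theorem 3).** Without a known policy of positive margin, learning takes exponentially many episodes. Moreover, $\Omega(m)$ infeasible episodes can be unavoidable, and inexact verdicts force the factor $1/\rho$.

The main difficulty is that transitions are unknown. The feasible set is convex in the space of occupancy measures, but the learner submits Markov policies, and it knows the map between the two only up to statistical error. When $\rho$ is small, this error can exceed the width of the feasible set.

The first algorithm is not computationally efficient, and it uses the exactness of verdicts at very fine scales. The second has neither drawback, but its bounds carry large polynomial factors. We leave open whether the guarantee of the first is attainable in polynomial time.

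## 2 Related Works

Strong metrics have so far been studied with numerical cost feedback. Besides the works above, Zuo et al. (2026) study constant strong violation, and Zhou (2026) obtains $\widetilde{\mathcal O}(\sqrt T)$ strong bounds in linear CMDPs without strict feasibility. Liu et al. (2021), Bura et al. (2022), Stradi et al. (2024b), and Zuo and Stradi (2026) start from a known strictly feasible policy, as we do, and keep every episode feasible. Such algorithms must pay regret of order $\sqrt T/\rho$ in the worst case (Stradi et al., 2024b). Theorem 1 avoids this price by using different feedback and a bounded number of rejections.

Binary feedback in reinforcement learning has been considered for the safety of single state-action pairs (Bennett et al., 2023) and for the reward of a trajectory (Chatterji et al., 2021). We know of no regret bound for verdicts on the feasibility of a policy.

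With known transitions and rewards, our problem becomes optimization with a membership oracle (Grötschel et al., 1988; Lee et al., 2018), which is the closest earlier work. Bei et al. (2015) study linear programs with hidden constraints.

We borrow several ideas. Optimism and doubling epochs follow Jaksch et al. (2010). Scanning from the accepted side to save rejections comes from posted pricing (Kleinberg and Leighton, 2003). Testing a parametric family of polynomials at a few generic points goes back to Heintz and Schnorr (1980). The cuts in our second algorithm adapt the pyramid construction of Nemirovski and Yudin (1983) and Agarwal et al. (2013).

## 3 Preliminaries

### 3.1 Constrained Markov Decision Processes

We use the loop-free model of Stradi et al. (2024a). The finite state space $X$ is partitioned into known layers $X_0,\dots,X_L$, the first and last being singletons. The transition function $P$ moves from each layer to the next. The action set $A$ is finite, and $d:=|X||A|$. For the upper bounds we assume $|A|\ge3$, duplicating an action if needed.

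Rewards are stochastic, lie in $[0,1]$, and have mean $r$. Constraint $i\in[m]$ has a cost vector $g_i\in[0,1]^{X\times A}$ and a threshold $\alpha_i\in[0,L]$.

Let $\Pi$ be the set of randomized Markov policies. The *occupancy measure* $q^{\pi,P}(x,a)$ is the probability that $\pi$ visits $(x,a)$. We write $V^{\pi,P}(v):=\langle v,q^{\pi,P}\rangle$, dropping $P$ when it is the true one. For fixed $P$, occupancy measures form a polytope, and each of its points $q$ is realized by the *induced* policy $\pi(a|x)\propto q(x,a)$ (Altman, 1999). We use the standard simulation inequality: for $\|v\|_\infty\le1$ and any $P,P'$,

$$|V^{\pi,P}(v)-V^{\pi,P'}(v)|\le L\sum_{x,a}q^{\pi,P}(x,a)\,\|P(\cdot|x,a)-P'(\cdot|x,a)\|_1.\tag{1}$$

### 3.2 Offline Optimization in CMDPs

Let $f_i(\pi):=V^\pi(g_i)-\alpha_i$ and $F:=\max_if_i$. A policy is *feasible* if $F(\pi)\le0$. The largest value of $V^\pi(r)$ among feasible policies is $\mathrm{OPT}$, attained by $\pi^*$.

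**Assumption 1.** *The learner knows a policy $\pi^\circ$ and a number $\rho\in(0,1]$ with $F(\pi^\circ)\le-\rho$.*

### 3.3 Online Learning with Verdicts

The learner does not know $P$, $r$, the costs, or the thresholds. In episode $t\in[T]$, it plays $\pi_t\in\Pi$. It observes the trajectory, the rewards along it, and a *verdict*, which either accepts or rejects $\pi_t$. It observes no costs. We measure

$$R_T:=\sum_{t=1}^T[\mathrm{OPT}-V^{\pi_t}(r)]^+,\qquad V_T:=\max_{i}\sum_{t=1}^T[f_i(\pi_t)]^+,\qquad I_T:=|\{t:F(\pi_t)>0\}|.$$

Note that $V_T\le LI_T$. Let $N_t(x,a)$ count the visits to $(x,a)$ in the first $t$ episodes, and let $\nu_t(x,a):=\max\{1,N_t(x,a)\}^{-1/2}$.

**Definition 1.** *Verdicts are $\kappa$-accurate if acceptance implies $F(\pi_t)\le\kappa V^{\pi_t}(\nu_{t-1})$ and rejection implies $F(\pi_t)>-\kappa V^{\pi_t}(\nu_{t-1})$. Subject to this, they may be adversarial. They are exact if $\kappa=0$.*

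## 4 Parameters Estimation

Let $\widehat r_t$ and $\widehat P_t$ be the empirical rewards and transitions. At unvisited pairs, they are zero and uniform on the next layer, respectively. Set $\iota:=4\ln(2Td/\delta)$ and $\overline r_t:=\min\{1,\widehat r_t+\sqrt\iota\,\nu_t\}$. Let $\mathcal P_t$ contain the transition functions $P'$ such that

$$\|P'(\cdot|x,a)-\widehat P_t(\cdot|x,a)\|_1\le\sqrt{|X_{k+1}|\iota}\;\nu_t(x,a)\qquad\text{for all }k<L,\ x\in X_k,\ a\in A.$$

**Lemma 1.** *With probability at least $1-3\delta$, we have $|\widehat r_t-r|\le\sqrt\iota\,\nu_t$ and $P\in\mathcal P_t$ for all $t$, and, for all $k<L$,*

$$\sum_{t=1}^T\sum_{x\in X_k,\,a}q^{\pi_t}(x,a)\,\nu_{t-1}(x,a)\le3\sqrt{|X_k||A|T}+\sqrt{T\iota}.$$

The dual update of `CPD-PO` compares $\alpha_i$ with $V^{\pi_t,\widehat P_t}(\underline g_{t,i})$, where $\underline g_{t,i}$ is a lower confidence bound satisfying $|\underline g_{t,i}-g_i|\le4\sqrt{\ln(Tdm/\delta)}\,\nu_t$ with high probability. By (1) and $\nu_t\le\nu_{t-1}$, the bit "all multipliers are zero" is then a $\kappa$-accurate verdict with $\kappa=\widetilde{\mathcal O}(L\sqrt{|X|})$.

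## 5 Two Algorithms for Learning from Verdicts

### 5.1 The `Probe-UCB` Algorithm

The first algorithm is designed for exact verdicts. It knows $m$ and takes an integer $B\ge2$, which trades rejections for regret. Set

$$\Gamma:=\frac{100\,mLdT}{\rho\delta},\qquad\epsilon:=\Gamma^{-1},\qquad\gamma:=\Gamma^{-2},\qquad c:=\Gamma^{-2L-1},\qquad b:=40L|X|d.$$

Let $J=B^\ell$ be the smallest power of $B$ that is at least $2c^{-28Ld-1}$. Set $\tau:=2/(cJ)$, so that $\tau\le c^{28Ld}$.

By omitting the probability of one reference action at each nonterminal state, we view $\Pi$ as a convex body in $[0,1]^n$, with $2\le n\le d$. Let $\Pi_\gamma$ contain the policies that give every action probability at least $\gamma$.

*Smoothing* a policy means mixing it with the uniform distribution at each state, with weight $2\gamma|A|$. The result lies in $\Pi_{2\gamma}$, and reward and cost values change by at most $2L^2|A|\gamma\le\epsilon$. Let $\pi^\diamond$ be the smoothed version of $\pi^\circ$.

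We need three definitions.

- A *constraint function* is a map $f(\pi)=V^{\pi,P'}(g')-\alpha'$ with $f(\pi^\circ)\le-\rho$, for any transition function $P'$, cost vector $g'$, and threshold $\alpha'$. It satisfies $f(\pi^\diamond)\le-3\rho/4$.
- A *candidate* consists of a transition function $P'$ and $m$ constraint functions built on it. It is *consistent* if its exact verdicts agree with all those received so far.
- The *$P'$-segment* from $\pi\in\Pi_\gamma$ to $\pi'\in\Pi_\gamma$ is the curve

$$\pi^{(s)}(\cdot|x):=\frac{(1-s)\pi(\cdot|x)+s\,\omega(x)\pi'(\cdot|x)}{1-s+s\,\omega(x)},\qquad s\in[0,1].\tag{2}$$

In (2), $\omega(x)$ is the probability of visiting $x$ under $(\pi',P')$, divided by that under $(\pi,P')$. We set $\omega(x)=1$ if $x$ is unreachable.

**Algorithm 1** (`Probe-UCB`). Repeat the following until $T$ episodes have been played, where $t$ is the current episode.

1. Consider the pairs formed by a consistent candidate with $P'\in\mathcal P_{t-1}$ and a policy $\pi\in\Pi_{2\gamma}$ at which all its constraint functions are at most $-2\epsilon$. Choose a pair maximizing $V^{\pi,P'}(\overline r_{t-1})$ up to $\epsilon$, and play $\pi$. If no pair exists, play $\pi^\circ$.
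2. If $\pi$ is rejected, start a *probing phase*. Let $\pi^{(s)}$ be the $P'$-segment from $\pi^\diamond$ to $\pi$, and repeat the following $m^2b$ times.
   - Draw $z$ uniformly from $[-c^2,c^2]^n$ and play $\pi+z$. Redraw until a rejection occurs.
   - Starting from $[0,1]$, refine an interval $\ell$ times. In each refinement, split it into $B$ equal parts and play $\pi^{(s)}+z$ at the interior division points, from left to right, stopping at the first rejection. Keep the part ending at that rejection, or the last part if there is none.

All the policies $\pi^{(s)}+z$ lie in $\Pi_\gamma$, since $|A|c^2\le\gamma$.

### 5.2 The `Cut-UCB` Algorithm

The second algorithm knows $\kappa$, but not $m$. It works in epochs, freezing $N,\nu,\widehat r,\widehat P$ at the start of each. Let $\Delta$ be the occupancy polytope of $\widehat P$, and let $q^\circ:=q^{\pi^\circ,\widehat P}$. *Playing* $q\in\Delta$ means playing its induced policy. With $\beta:=2L\sqrt{|X|\iota}$ and $\eta:=1/(5120d^4)$, define the linear functions

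$$w(q):=\beta(1+\kappa)\langle\nu,q\rangle,\qquad u(q):=\langle\widehat r,q\rangle+\frac{3L}{\rho}w(q),\qquad U(q):=u(q)+\frac{4L}{\rho\eta}w(q).$$

The subroutine `Search`$(v)$ takes a target $v\in[0,L]$. It returns $\pi^\circ$ if $U(q^\circ)\ge v-1/T$. Otherwise, it runs the ellipsoid method below, and it returns as soon as it finds an accepted point $q$ with $U(q)\ge v-1/T$.

*Scoring a point $q\in\Delta$.* Let $q_y:=(q+yq^\circ)/(1+y)$ and $\bar y:=4L(1+\beta(1+\kappa))/\rho$. Play $q_{\bar y}$. Then bisect $[0,\bar y]$ down to length $\eta/(2LT)$, moving the upper end on acceptance and the lower end on rejection. With $y$ the final upper end, the score is

$$\widetilde\Phi(q):=v-u(q)+y\,(v-u(q^\circ)).$$

*Making a cut.* Work in the affine hull of $\Delta$, whose dimension $p$ lies between $2$ and $d$. Choose coordinates in which the current ellipsoid is the unit ball. Set $\sigma:=1/(8p)$ and $h:=\sigma^3/p$.

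- If the ball of radius $\sigma$ violates a nonnegativity constraint of $\Delta$, let $\xi$ be the outer unit normal of that constraint.
- Otherwise, score any point $z=\sigma\xi$ with $\|\xi\|_2=1$. Its *neighbors* are the points $(\sigma-h)\xi\pm\sqrt{2\sigma h-h^2}\,e_j$, where $(e_j)$ is an orthonormal basis of $\xi^\perp$. They lie on the same sphere. While a neighbor scores more than $1+\eta$ times the stored score of $z$, move $z$ there and update $\xi$.

In both cases, keep $\{y:\|y\|_2\le1,\ \langle\xi,y\rangle\le1/(4p)\}$. By the shallow-cut formula, this set lies in an explicit ellipsoid whose volume is at most $e^{-c_0/p}$ times that of the ball, for an absolute constant $c_0>0$ (Grötschel et al., 1988, Section 3.3).

The first ellipsoid is the ball of radius $2L$ around the occupancy measure of the uniform policy. `Search` *fails* if it completes $1+\lceil c_0^{-1}d^2\ln(24L^3T(Td)^L/\rho)\rceil$ cuts without returning.

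**Algorithm 2** (`Cut-UCB`). In each epoch:

1. Freeze the estimates. Bisect $v\in[0,L]$ down to length $1/T$, moving the lower end when `Search`$(v)$ returns and the upper end when it fails.
2. Take the policy returned at the lower end, which is $\pi^\circ$ for $v=0$. Play it as long as $N_{t-1}(x,a)<2\max\{1,N(x,a)\}$ for all pairs.

### 5.3 Algorithm Comparison with (Stradi et al., 2024a)

`CPD-PO` answers a rejection by penalizing costly state-action pairs, which requires knowing which pairs are costly. Its regret has leading term $\widetilde{\mathcal O}(L^3m|X|\sqrt{|A|T}/\rho)$, and its violation bound grows as $\sqrt T$.

`Probe-UCB` answers a rejection by spending a batch of verdicts to learn one violated constraint for good. This removes the factor $L^2m/\rho$ from the leading term and bounds the violation. `Cut-UCB` keeps the exact-penalty idea of `CPD-PO`, but it measures the penalty by how much of $\pi^\circ$ must be mixed in before the judge accepts.

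In exchange, both algorithms need $\pi^\circ$, which `CPD-PO` does not, and neither is a policy optimization method.

## 6 Theoretical Analysis

Sections 6.1 and 6.2 give the main tool behind each algorithm. Section 6.3 states the resulting guarantees, and Section 6.4 the lower bounds. Proofs are in the Appendix.

### 6.1 Results on Constraint Functions

Let $H:=\gamma^{-L}=1/(\Gamma c)$. We begin with some elementary properties.

**Lemma 2.** *Let $f$ be a constraint function built on $P'$.*

1. *It is a polynomial of degree at most $L$, affine in each block $\pi(\cdot|x)$. On $\Pi$, its first and second partial derivatives are bounded by $L$ and $2L$, respectively.*
2. *Every $P'$-segment stays in $\Pi_\gamma$, and each coordinate moves with speed at most $H$. Along it, $f$ is affine in $s$.*
3. *If $\pi\in\Pi_\gamma$ and $f(\pi)\ge-\rho/4$, then $|\partial_jf(\pi)|\ge c$ for some coordinate $j$.*

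We say that $f'$ *covers* $f$ if $f'(\pi)\le-\epsilon$ implies $f(\pi)<0$ for all $\pi\in\Pi_\gamma$. The two functions may be built on different transitions. The next lemma is the key step.

**Lemma 3 (Rigidity).** *Let $f,f'$ be constraint functions such that $f'$ does not cover $f$. Then*

$$\operatorname{vol}\{\pi\in\Pi_\gamma:\ |f(\pi)|\le\tau,\ |f'(\pi)|\le\tau\}\le c^{-4|X|}\,\tau^{1+1/(2L)}.$$

The exponent of $\tau$ exceeds one, so a randomly shifted curve is unlikely to cross both boundaries at the same place. Intuitively, any two points on the boundary of $f$ are joined by a segment within that boundary. Along this segment, $f'$ is a rational function of low degree. If it nearly vanishes on a short piece, it nearly vanishes throughout. The segment appears only in the analysis, so the learner need not know the transitions defining it.

**Lemma 4.** *With exact verdicts, Algorithm 1 starts at most $m$ probing phases with probability at least $1-\delta$.*

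### 6.2 The Search Subroutine

**Lemma 5.** *Suppose that the event of Lemma 1 holds and that verdicts are $\kappa$-accurate. Then `Search`$(v)$ uses $\widetilde{\mathcal O}(Ld^7)$ episodes, and it does not fail if $v\le\mathrm{OPT}$.*

Scores approximate a convex penalty function, with an error proportional to the uncertainty $w$ of an accepted policy. If that uncertainty is large, the policy has a large index $U$ and is returned. Otherwise, the score has small relative error, which is enough for the cuts to be valid.

### 6.3 Regret and Violation

We first state the guarantee for exact verdicts.

**Theorem 1.** *Under Assumption 1 and exact verdicts, with probability at least $1-5\delta$, Algorithm 1 attains*

$$I_T\le K,\qquad V_T\le LK,\qquad R_T\le\mathcal O\big(\iota L|X|\sqrt{|A|T}+LBK\big),$$

*where $K=\mathcal O\big(m^3L^3|X|^3|A|^2\lceil\log_B\Gamma\rceil\big)$.*

With $B=2$, the hidden constraints add a term logarithmic in $T/\rho$ to the regret. With $B=\lceil T^{1/4}\rceil$ and $T\ge100mLd/(\rho\delta)$, we have $\log_B\Gamma\le8$. Then $K$ depends on neither $T$ nor $\rho$, and the added regret grows as $T^{1/4}$.

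We now turn to inexact verdicts.

**Theorem 2.** *Under Assumption 1 and $\kappa$-accurate verdicts, with probability at least $1-3\delta$, Algorithm 2 attains*

$$R_T\le\widetilde{\mathcal O}\Big(\frac{1+\kappa}{\rho}L^{7/2}|X|\,d^{9/2}\sqrt T+L^2d^8\Big),\qquad V_T\le\widetilde{\mathcal O}\big(\kappa\sqrt{LdT}+L^2d^8\big),$$

*using polynomially many real-arithmetic operations. If $\kappa=0$, then $I_T\le\widetilde{\mathcal O}(Ld^8)$. The hidden factors are polylogarithmic in $T,d,1/\rho,1/\delta,1+\kappa$, and nothing depends on $m$.*

For the verdicts of `CPD-PO`, the leading term of the violation is $\widetilde{\mathcal O}(L^{3/2}|X|\sqrt{|A|T})$.

### 6.4 Lower Bounds

Part (d) below is a form of the known lower bound for cost feedback (Stradi et al., 2024b). We include it for comparison.

**Theorem 3.** *The following statements hold for every learner. In (c) and (d), $\rho\in(0,1/2]$ and Assumption 1 holds.*

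- **(a)** *Let $L\ge9$ and $T\le e^{(L-1)/32}/2$. There is a CMDP with one constraint, a known feasible policy, and an unknown policy of margin $(L-1)/4$, on which $R_T+V_T\ge T$ with probability at least $1/2$ under exact verdicts.*
- **(b)** *Let $L=m$, $\rho=1/2$, and verdicts be exact. If $\mathbb E[I_T+2R_T]\le T/2$ on every instance, then $\mathbb E[I_T]\ge m/2$ on some instance.*
- **(c)** *There is a CMDP with $\kappa$-accurate verdicts on which $\mathbb E[R_T+V_T]\ge\frac12\min\{T/2,\ \kappa\sqrt T/\rho\}$.*
- **(d)** *Suppose that the learner sees thresholds and cost samples, but no verdicts. If $\mathbb E[I_T]\le T/2$ on every instance, then $\mathbb E[R_T]\ge\min\{T/8,\ \sqrt T/(64\rho)\}$ on some instance.*

For example, take $\rho=T^{-1/2}$. With cost samples, either the regret or the number of infeasible episodes is linear in $T$. With one exact bit per episode, the regret is $\widetilde{\mathcal O}(\sqrt T)$ and the number of infeasible episodes is bounded.

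## Appendix

The proofs are grouped in four parts:

- Appendix A treats the confidence intervals.
- Appendix B analyzes `Probe-UCB`.
- Appendix C analyzes `Cut-UCB`.
- Appendix D proves the lower bounds.

## A Confidence Intervals

**Proof of Lemma 1.** For rewards, apply Hoeffding's inequality. For transitions, use the bound of Weissman et al. (2003): an empirical distribution of $N$ samples on $S$ outcomes has $\ell_1$ error at least $a$ with probability at most $2^Se^{-Na^2/2}$. A union bound over pairs and sample counts costs $\delta$ in each case. Unvisited pairs satisfy both claims because $\sqrt\iota\ge2$.

For the last claim, the sum of $\nu_{t-1}$ over the pairs actually visited in layer $k$ is at most

$$\sum_{x\in X_k,a}3\sqrt{N_T(x,a)}\le3\sqrt{|X_k||A|T}.$$

By the Azuma–Hoeffding inequality, the sum of conditional expectations exceeds the realized sum by more than $\sqrt{T\iota}$ with probability at most $\delta/L$. ∎

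## B Exact Verdicts

### B.1 Rigidity

**Proof of Lemma 2.**

*(1)* A trajectory makes $L$ decisions at distinct states, which gives the polynomial structure. Hence a first partial derivative is the difference of two policy values in $[0,L]$. A second partial derivative is either zero or the difference of two first ones.

*(2)* At each state, (2) is a convex combination of the endpoints. The probability of visiting a state is a sum over paths, and the policy contributes a factor in $[\gamma^L,1]$ to each path. Thus $\omega(x)\in[1/H,H]$. The weight $s\omega/(1-s+s\omega)$ has derivative $\omega/(1-s+s\omega)^2\le\max\{\omega,1/\omega\}\le H$. Finally, $\pi^{(s)}$ is induced by $(1-s)q^{\pi,P'}+sq^{\pi',P'}$, so $f$ is affine in $s$.

*(3)* Along the $P'$-segment from $\pi$ to $\pi^\diamond$, the derivative of $f$ is at most $-\rho/2$. By the chain rule at $s=0$, some partial derivative has magnitude at least $\rho/(2nH)\ge c$. ∎

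We use the Remez inequality of Brudnyi and Ganzburg (1973). If $C\subset\mathbb R^k$ is a convex body, $E\subseteq C$ has positive volume, and $\psi$ is a polynomial of degree at most $D$, then

$$\sup_C|\psi|\le\Big(\frac{4k\operatorname{vol}C}{\operatorname{vol}E}\Big)^D\sup_E|\psi|.\tag{3}$$

**Proof of Lemma 3.** Write $S:=|X|$, and call $Z$ the set in the statement. By Lemma 2(3), it is the union of the sets $Z_j:=\{\pi\in Z:|\partial_jf(\pi)|\ge c\}$. Fix $j$ such that $Z_j$ is nonempty, and define

$$\psi:=f'\,\partial_jf-f\,\partial_jf',\qquad M:=\sup_\Pi|\psi|.$$

The polynomial $\psi$ has degree at most $2L$. It does not depend on coordinate $j$, because $f$ and $f'$ are affine in that coordinate.

*Step 1: a witness.* Since $f'$ does not cover $f$, some policy in $\Pi_\gamma$ has $f'\le-\epsilon$ and $f\ge0$. Join $\pi^\diamond$ to it by the segment for the transitions of $f'$. Along this segment $f'\le-\epsilon$, while $f$ starts negative. Hence there is $\pi^w\in\Pi_\gamma$ with $f(\pi^w)=0$ and $f'(\pi^w)\le-\epsilon$.

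*Step 2: a lower bound on $M$.* Let $\pi^{(s)}$ be the segment for the transitions of $f$, from a point of $Z_j$ to $\pi^w$. Along it, $|f|\le\tau$. For $s\le c^2$, Lemma 2 gives

$$|\partial_jf(\pi^{(s)})|\ge c-2LnHc^2\ge c/2.$$

By the definition of $\psi$, it follows that $|f'(\pi^{(s)})|\le2(M+L\tau)/c$ for these values of $s$.

Since $f'$ is affine in each block, the function

$$\chi(s):=f'(\pi^{(s)})\prod_{x\notin X_L}\big(1-s+s\,\omega(x)\big)$$

is a polynomial of degree at most $S$. Each factor of the product is at most $2$ on $[0,c^2]$, and at least $1/H$ at $s=1$. Applying (3) with $C=[0,1]$ and $E=[0,c^2]$ gives

$$\epsilon H^{-S}\le|\chi(1)|\le(8/c^2)^S\cdot2(M+L\tau)/c.$$

Using $\epsilon/2\ge c$ and $1/(8H)\ge c$, we obtain $M+L\tau\ge c^{3S+2}\ge2c^{5S}$. Since $L\tau\le c^{5S}$, we conclude that $M\ge c^{5S}$.

*Step 3: the volume.* On $Z_j$ we have $|\psi|\le2L\tau$. Project along coordinate $j$. The projection of $\Pi$ is a convex body of volume at most one. By (3), the projection of $Z_j$ therefore has volume at most $4n(2L\tau/M)^{1/(2L)}$.

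Each fiber of $Z_j$ has length at most $2\tau/c$, since $f$ is affine on it with slope of magnitude at least $c$. Summing over $j$,

$$\operatorname{vol}Z\le\frac{8n^2\tau}{c}\big(2L\tau c^{-5S}\big)^{1/(2L)}\le c^{-4S}\tau^{1+1/(2L)}.$$

The last step uses $(2L)^{1/(2L)}\le2$, $16n^2\le1/c$, and $S\ge2$. ∎

### B.2 Probing Phases

**Proof of Lemma 4.** Condition on the history at the start of a probing phase.

*Step 1: each draw is rejected with probability at least $1/8$.* Some true constraint has $f_i(\pi)>0$. By Lemma 2(3), $|\partial_jf_i(\pi)|\ge c$ for some $j$. With probability at least $1/4$, we have $z_j\partial_jf_i(\pi)\ge c^3/2$. Independently, by symmetry, the other first-order terms have a nonnegative sum with probability at least $1/2$. The Taylor remainder is at most $Ln^2c^4\le c^3/2$. On these two events, $f_i(\pi+z)>0$.

*Step 2: boundary points.* Each repetition ends with an interval of length $1/J$. Call the policy at its right end a *boundary point*. This policy was rejected. The policy at the left end was either accepted or equals $\pi^\diamond+z$, which is feasible for every candidate.

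Between the two ends, any constraint function changes by at most $nLH/J\le\tau/2$. Hence every candidate that remains consistent, including the true one, has a constraint function with value in $(0,\tau/2]$ at the boundary point.

*Step 3: coincidences are rare.* The $m^2b$ boundary points are independent, since exact verdicts depend only on the policy. By Step 1, the shift of each one has density at most $8(2c^2)^{-n}$, and its parameter $s$ takes one of $J$ values. Suppose that $f'$ does not cover $f_i$. By Lemma 3, a boundary point has $|f_i|\le\tau$ and $|f'|\le\tau$ with probability at most

$$8J(2c^2)^{-n}c^{-4|X|}\tau^{1+1/(2L)}\le c^{-7d}\tau^{1/(2L)}\le\tau^{1/(4L)}.\tag{4}$$

We now make this uniform over $f'$. A constraint function is described by at most $2|X|d$ parameters in $[0,1]$, namely $P'$, $g'$, and $\alpha'/L$. By (1), changing each parameter by at most $\theta$ changes the function by at most $\Gamma^2\theta$.

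Partition the parameter cube into at most $\tau^{-4|X|d}$ cells of side at most $\tau/(2\Gamma^2)$. For each $i$ and each cell, select one constraint function in the cell that does not cover $f_i$, if there is any. Every constraint function not covering $f_i$ is then uniformly within $\tau/2$ of a selected one.

Call the phase *bad* if, for some $i$ and some $f'$ not covering $f_i$, both functions have magnitude at most $\tau/2$ at $b$ common boundary points. We have $\binom{m^2b}{b}\le(em^2)^b\le\tau^{-b/(8L)}$. By (4) and a union bound, the phase is bad with probability at most

$$m\,\tau^{-4|X|d}\,\tau^{-b/(8L)}\,\tau^{b/(4L)}=m\tau^{|X|d}\le\delta/m.$$

*Step 4: progress.* Consider a completed phase that is not bad. By Step 2 and the pigeonhole principle, some true $f_i$ lies in $(0,\tau/2]$ at $mb$ boundary points. For the same reason, every candidate that remains consistent has a function lying in $(0,\tau/2]$ at $b$ of those points. That function must cover $f_i$. So, from now on, every consistent candidate has a function covering $f_i$.

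This was false before the phase. Indeed, the functions of the candidate chosen by the algorithm are at most $-2\epsilon$ along its segment. They are thus at most $-2\epsilon+nLc^2\le-\epsilon$ at all boundary points, including those where $f_i>0$.

With probability at least $1-\delta$, none of the first $m$ phases is bad. Each completed one then adds a new index $i$ that is covered by all consistent candidates. After $m$ such phases, the optimistic policy is always feasible, so no further phase starts. ∎

### B.3 Regret and Violation

**Proof of Theorem 1.** Work on the events of Lemmas 1 and 4.

*Rejections.* Each repetition in a probing phase has one rejected draw and at most $\ell$ further rejections. Therefore

$$I_T\le K:=m\big(1+m^2b(\ell+1)\big).$$

Since $\ell=\mathcal O(L^2d\lceil\log_B\Gamma\rceil)$, the number $K$ has the stated order.

*Probing episodes.* Refinements take at most $BK$ episodes in total. By Step 1 above and a Chernoff bound, the first $m$ phases use $\mathcal O(m^3b+\ln(1/\delta))$ draws with probability at least $1-\delta$. Each of these episodes has regret at most $L$.

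*Optimistic episodes.* The true CMDP is always an admissible candidate. Mix the occupancy measure of $\pi^*$ with that of $\pi^\circ$, giving the latter weight $3\epsilon/\rho$, and smooth the induced policy. The result lies in $\Pi_{2\gamma}$, satisfies $F\le-2\epsilon$, and has reward at least $\mathrm{OPT}-3L\epsilon/\rho-\epsilon$. As $\overline r_{t-1}\ge r$, the chosen pair satisfies

$$V^{\pi_t,P'}(\overline r_{t-1})\ge\mathrm{OPT}-5L\epsilon/\rho\ge\mathrm{OPT}-1/T.$$

Both $P$ and $P'$ belong to $\mathcal P_{t-1}$, and $\overline r_{t-1}\le r+2\sqrt\iota\,\nu_{t-1}$. Hence (1) gives

$$[\mathrm{OPT}-V^{\pi_t}(r)]^+\le\frac1T+4L\sum_{k<L}\sqrt{|X_{k+1}|\iota}\sum_{x\in X_k,a}q^{\pi_t}(x,a)\,\nu_{t-1}(x,a).$$

Sum over $t$, using Lemma 1 and $\sum_k\sqrt{|X_k||X_{k+1}|}\le|X|$. The total is $\mathcal O(\iota L|X|\sqrt{|A|T})$. ∎

## C Inexact Verdicts

Throughout this appendix, we work on the event of Lemma 1. Fix an epoch, and let $\widehat f_i(q):=\langle g_i,q\rangle-\alpha_i$.

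Apply (1) in both directions with $v=\nu$. This shows that $V^{\pi,P}(\nu)$ and $V^{\pi,\widehat P}(\nu)$ are within a factor $\beta$ of each other. Applying (1) to rewards and costs then gives, for every $\pi$ and $q=q^{\pi,\widehat P}$,

$$|V^\pi(r)-\langle\widehat r,q\rangle|\le w(q),\qquad|f_i(\pi)-\widehat f_i(q)|+\kappa V^\pi(\nu)\le w(q).\tag{5}$$

During the epoch, $\nu_{t-1}\le\nu$. Therefore

$$q\text{ accepted}\implies\max_i\widehat f_i(q)\le w(q),\qquad q\text{ rejected}\implies\max_i\widehat f_i(q)\ge-w(q).\tag{6}$$

### C.1 The Search Subroutine

**Proof of Lemma 5.** Suppose that `Search` does not return $\pi^\circ$. Then $U(q^\circ)<v\le L$. This gives $w(q^\circ)\le\rho/4$ and $\Lambda:=v-u(q^\circ)\in(0,L]$. By (5), $\rho_i:=-\widehat f_i(q^\circ)\ge3\rho/4$. Define the convex functions

$$E(q):=\max_i\frac{[\widehat f_i(q)]^+}{\rho_i},\qquad\Phi(q):=v-u(q)+\Lambda E(q).$$

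On $\Delta$, we have $\Phi\le3L^2/\rho$.

*Step 1: scores have small relative error.* The point $q_{\bar y}$ is accepted by (6), since for every $i$,

$$(1+\bar y)(\widehat f_i+w)(q_{\bar y})\le L+\beta(1+\kappa)L-\bar y\rho/2<0.$$

Let $[y',y]$ be the final interval, and set $W:=(1+y)w(q_y)=w(q)+yw(q^\circ)$. Acceptance at $y$ gives $\widehat f_i(q)\le y\rho_i+W$ for all $i$. Either $y'=0$, or rejection at $y'$ gives $\widehat f_i(q)\ge y'\rho_i-W$ for some $i$. In both cases,

$$|E(q)-y|\le\frac{2W}{\rho}+\frac{\eta}{2LT}.$$

If `Search` has not returned, then $U(q_y)<v-1/T$, and so

$$\widetilde\Phi(q)=(1+y)\big(v-u(q_y)\big)>\frac{4L}{\rho\eta}W+\frac1T.$$

Since $|\widetilde\Phi(q)-\Phi(q)|=\Lambda|E(q)-y|$, every score used by the subroutine satisfies

$$|\widetilde\Phi-\Phi|\le\eta\widetilde\Phi,\qquad1/T<\widetilde\Phi\le L(1+\bar y).\tag{7}$$

*Step 2: the number of episodes.* By (7), each cut involves $\widetilde{\mathcal O}(1/\eta)$ moves. Each move scores at most $2d$ points, and each score takes $\widetilde{\mathcal O}(1)$ episodes. There are $\widetilde{\mathcal O}(Ld^2)$ cuts, for a total of $\widetilde{\mathcal O}(Ld^7)$ episodes.

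*Step 3: no cut removes a point of $\Delta$ with $\Phi\le1/(4T)$.* A cut coming from a nonnegativity constraint removes no point of $\Delta$. For the other kind, let $z=\sigma\xi$ be the final point, and let $\phi$ be its score. By (7), $\Phi(z)\ge(1-\eta)\phi$. By (7) and convexity, $\Phi\le(1+\eta)^2\phi$ on the convex hull of the neighbors of $z$.

Take a point $y$ of the unit ball with $\langle\xi,y\rangle\ge2\sigma=1/(4p)$. Set

$$\lambda:=\frac{h}{\langle\xi,y\rangle-\sigma}\in[h,h/\sigma],\qquad z':=z+\lambda(z-y).$$

Then $\langle\xi,z'\rangle=\sigma-h$. In the basis $(e_j)$, the component of $z'$ orthogonal to $\xi$ has $\ell_1$ norm at most

$$\sqrt p\,h/\sigma=\sqrt{\sigma h}\le\sqrt{2\sigma h-h^2}.$$

So $z'$ lies in the convex hull of the neighbors. Since $z=(z'+\lambda y)/(1+\lambda)$, convexity yields

$$\lambda\Phi(y)\ge\big[(1+\lambda)(1-\eta)-(1+\eta)^2\big]\phi\ge(\lambda-5\eta)\phi\ge\lambda\phi/2,$$

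where we used $\eta\le h/10$. Thus $\Phi(y)>1/(2T)$.

*Step 4: success.* Let $v\le\mathrm{OPT}$ and $q^*:=q^{\pi^*,\widehat P}$. By (5),

$$E(q^*)\le2w(q^*)/\rho,\qquad u(q^*)\ge\mathrm{OPT}+(3L/\rho-1)\,w(q^*).$$

Hence $\Phi(q^*)\le0$. With $\theta:=\rho/(12L^2T)$, convexity gives $\Phi\le1/(4T)$ on $Q:=q^*+\theta(\Delta-q^*)$. By Step 3, every ellipsoid contains $Q$.

Under $\widehat P$, the uniform policy gives every reachable pair probability at least $(Td)^{-L}$. The other coordinates vanish on all of $\Delta$. So $Q$ contains a ball of radius $\theta(Td)^{-L}$ in the affine hull. Completing the allotted cuts would produce an ellipsoid of smaller volume than this ball. Therefore `Search` returns. ∎

### C.2 Regret and Violation

**Proof of Theorem 2.** Each completed epoch doubles a counter, so there are $\mathcal O(d\log(2T))$ epochs. By Lemma 5, all calls to `Search` take $\widetilde{\mathcal O}(Ld^8)$ episodes together. Each such episode adds at most $L$ to either metric.

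The upper end of the bisection on $v$ is always at least $\mathrm{OPT}$. Hence the selected policy has $U(q)\ge\mathrm{OPT}-2/T$. While it is played, $\nu\le\sqrt2\,\nu_{t-1}$. By (5),

$$[\mathrm{OPT}-V^{\pi_t}(r)]^+\le\frac2T+\frac{8L}{\rho\eta}w(q)\le\frac2T+\frac{8\sqrt2\,L\beta^2(1+\kappa)}{\rho\eta}V^{\pi_t}(\nu_{t-1}).$$

The selected policy is either $\pi^\circ$ or was accepted during the epoch. Thus $[F(\pi_t)]^+\le\sqrt2\,\kappa V^{\pi_t}(\nu_{t-1})$, which is zero when $\kappa=0$.

Lemma 1 gives $\sum_tV^{\pi_t}(\nu_{t-1})=\widetilde{\mathcal O}(\sqrt{LdT})$, and the bounds follow. The computation consists of polynomially many bisection steps, occupancy computations, and linear-algebra operations in dimension at most $d$. ∎

## D Lower Bounds

**Proof of Theorem 3(a).** Let $k:=L-1$. At the initial state, the learner either *enters*, earning reward one, or *exits*, earning zero. Neither action has a cost, and there are no other rewards.

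Exiting leads to a chain of $k$ steps with cost $1/4$ each. Entering leads to a chain of $k$ binary decisions, where decision $j$ costs one if it differs from a hidden bit $z_j$, and zero otherwise. The threshold is $k/4$. Exiting is feasible, following $z$ has margin $k/4$, and $\mathrm{OPT}=1$.

Suppose that a policy enters with probability $p$ and then makes $D$ mistakes in expectation. Its regret is $1-p$, and $F=p(D-k/4)$.

Draw $z$ uniformly, and run the learner against a judge that accepts exactly when $p=0$. This run is independent of $z$. Given the run, each episode's $D$ is a sum of $k$ independent terms in $[0,1]$ with mean $1/2$. By Hoeffding's inequality, $D\le3k/8$ has probability at most $e^{-k/32}$.

With probability at least $1/2$, this happens in no episode. The judge is then exact throughout, and each episode contributes at least $1-p+pk/8\ge1$ to $R_T+V_T$. The same probability bound therefore holds for some fixed $z$. ∎

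**Proof of Theorem 3(b).** Take a chain of $m$ binary decisions. At step $i$, action one earns reward one and costs one for constraint $i$. Action zero earns and costs nothing, and $\pi^\circ$ always plays it. In instance $\mathcal I_0$, all thresholds are $1/2$. Instance $\mathcal I_i$ raises threshold $i$ to one.

Say that a policy has *type $i$* if, in $\mathcal I_0$, it violates constraint $i$ and no other. In $\mathcal I_i$, any policy not of type $i$ is infeasible or has regret at least $1/2$. If type $i$ is never played, then $I_T+2R_T\ge T$. By Markov's inequality, it is played with probability at least $1/2$.

The runs on $\mathcal I_0$ and $\mathcal I_i$ coincide until type $i$ is first played, so the same probability bound holds on $\mathcal I_0$. The types are disjoint and infeasible there. Hence $\mathbb E[I_T]\ge m/2$ on $\mathcal I_0$. ∎

**Proof of Theorem 3(c).** Take $L=1$ and two actions with rewards $(0,1)$. Let $p$ be the probability of the second action, and let $\pi^\circ$ have $p=0$. Set

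$$g_1=(0,\rho),\qquad\alpha_1=\rho,\qquad g_2=(0,1),\qquad\theta:=\min\{1/2,\ \kappa/(\rho\sqrt T)\}.$$

The first instance has $\alpha_2=1$, and the second has $\alpha_2=1-\theta$.

The judge rejects exactly when $p>1-\theta$. This is exact in the second instance. It is $\kappa$-accurate in the first, since rejected policies have $F=-\rho(1-p)>-\kappa/\sqrt T$ and $\nu_{t-1}\ge1/\sqrt T$.

The two runs thus have the same law. In each episode, the regret in the first instance and the violation in the second add up to $1-p+[p-1+\theta]^+\ge\theta$. ∎

**Proof of Theorem 3(d).** Keep the same rewards and $\pi^\circ$, with a single threshold $1/2$. The first action costs $1/2-\rho$. The second has a Bernoulli cost, with mean $1/2$ in one instance and $1/2+\theta$ in the other, where $\theta:=1/(8\sqrt T)$.

The Kullback–Leibler divergence between the two runs is at most $4T\theta^2$. By Pinsker's inequality, their total variation distance is below $1/4$.

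In the second instance, feasibility means $p\le\rho/(\rho+\theta)$. By assumption, the expected fraction of such episodes is at least $1/2$ there. It is therefore at least $1/4$ in the first instance, where $\mathrm{OPT}=1$. On that instance,

$$\mathbb E[R_T]\ge\frac T4\cdot\frac{\theta}{\rho+\theta}\ge\min\Big\{\frac T8,\ \frac{\sqrt T}{64\rho}\Big\}.$$

∎
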